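# Joint Search and Placement in Metric Cache Networks: Tiers Are Optimal up to a Constant under Common Popularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache network without content routing tables must search for replicas, so its search routes and its placement have to be designed together. We study this joint problem for arbitrary metric delays, cache sizes and request rates, assuming contents of equal size and one popularity law shared by all users.

We show that every scheme whose routes ignore the requested content can be replaced by a tiered one, in which a request tours a domain holding the most popular contents and moves up when a timer expires. The replacement uses a randomized placement and no additional storage or walkers. For every user and every $t$, its probability of a delay above $60t$ is at most twice the original probability of a delay above $t$.

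For each fixed $\epsilon\in(0,1]$, we then give a polynomial-time constant-factor approximation for the mean delay that stores at most $\lceil(1+\epsilon)B\rceil$ contents in a cache of size $B$. The extra storage is unnecessary for Zipf popularity with a fixed exponent when the caches together hold at most a quarter of the catalogue. Finally, with the same extra storage and ideal hashing, one random walk seeded by the content name comes within a factor $O(1/\epsilon)$ of optimal placement with nearest-replica routing, without per-content routing state.

## 1. Introduction

In an information centric network, any router that holds a copy of a content can serve a request for it. Forwarding each request to the nearest copy gives the least delay, but tracking the copies takes routing state that grows with the catalogue. The alternative is to search for them.

Domingues, de Souza e Silva, Leão, Menasché and Towsley [1] proposed to organize this search in tiers. A request walks through a domain of caches until it finds the content or a timer expires, and then moves one tier up. They posed the problem of optimizing search and placement jointly. For one fully connected domain, they found the best timers given the placement, and the best placement for several choices of timers. They left the joint problem unsolved.

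On a general network the designer must also choose the domains and the routes, and it is not evident that tiers are a good choice at all. We ask three questions.

1. How much delay is lost by restricting attention to tiered architectures?
2. Can nearly optimal routes and placements be computed together?
3. How much better could one do with complete content routing tables?

We answer them up to constant factors for metric delays, contents of equal size and a common popularity law. The topology, the cache sizes, the request rates and the law itself are arbitrary. Our contributions are as follows.

**Tiers suffice.** Any content-blind scheme with $K$ parallel walkers can be converted into a tiered scheme with $K$ walkers and the same caches. The conversion preserves each user's delay distribution up to absolute constants. It also turns average storage constraints into hard ones (Theorem 4.5).

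**Name-seeded walks.** If caches of size $B$ are enlarged to $\lceil(1+\epsilon)B\rceil$, a tiered random walk driven by an ideal hash of the content name is within a factor $O(1/\epsilon)$ of nearest-replica routing under any placement (Theorem 4.6).

**Joint optimization.** With the same enlargement and fixed $\epsilon$, routes and a placement within a constant factor of the best $K$-walker scheme can be computed in polynomial time (Theorem 5.1). No enlargement is needed if the popularity tail satisfies a doubling condition (Corollary 5.5).

Section 2 reviews earlier work and Section 3 defines the system. Section 4 analyzes tiered architectures, and Section 5 treats the optimization problem. Section 6 discusses limitations and Section 7 concludes.

## 2. Background and Related Work

### 2.1 Search and Placement

Cohen and Shenker [2] derived the square-root allocation for uniform random probing, and Lv et al. [3] studied parallel random walkers. As in [1], the law of the walk is fixed in advance.

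When requests know where the replicas are, placement is the metric data placement problem. Baev, Rajaraman and Swamy [4] gave a 10-approximation, and a recent preprint of Etesami [5] gives $1+2e$. These results allow user-dependent popularities. The problem is NP-hard even for three equally popular contents [6]. Ko and Rubenstein [7] obtained per-node distance guarantees for equally important items, and Gitzenis, Paschos and Tassiulas [8] found order-optimal placements on grids. Ioannidis and Yeh [9] optimize routing and caching jointly, but their routes depend on the content and their guarantee concerns the delay saved.

Korupolu, Plaxton and Rajaraman [10] solved placement exactly when distances are already hierarchical. Making a general metric hierarchical by a tree embedding costs a logarithmic factor [11]. Plaxton, Rajaraman and Richa [12] locate nearby copies in growth-restricted metrics using per-content pointers. Hash routing [13] avoids pointers by letting the name determine the cache.

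### 2.2 Challenges

A blind request pays for its whole walk, so its delay is not a distance to a replica. With one user, unit caches and uniform popularity, the design problem already contains the minimum latency problem [14]. Approximations are known for multi-vehicle and facility location versions of that problem [15, 16]. In our problem, users also share replicas and contents compete for storage. We know of no earlier constant-factor result for it.

Several of our tools are standard: geometric time scales [14], tree packing for latency relaxations [15, 17], filtering [18], the Beck–Fiala argument [19] and multiple-choice cuckoo hashing [20]. The main new steps are Propositions 4.4 and 5.4. The first shows that every scheme already pays for the duplication that tiers require. The second selects a constant number of tours for each group of replicas while controlling the load of every cache.

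## 3. System Architecture

### 3.1 Network and Workload

The routers form a finite set $V$ with $|V|\ge2$. Moving from $v$ to $w$ and checking the cache there takes time $d(v,w)$, where $d$ is a metric. Router $v$ has integer capacity $B_v\ge0$. One router $o$, the custodian, has capacity $C$ and always holds all $C$ contents, each of unit size.

Users are located at routers, and user $u$ issues a fraction $\lambda_u$ of the requests. Each request is for content $c$ with probability $p_c$, independently of the user and of the state of the caches, where $p_1\ge\dots\ge p_C>0$. We call this a *metric network with common popularity*. Let
$$F(k)=\sum_{c>k}p_c,$$
extended to real $k\ge0$ by linear interpolation. Caches do not change during a search. As in [1], download times are ignored.

### 3.2 Search and Placement Schemes

A *placement* is a family of possibly random and correlated sets of contents $(S_v)_{v\in V}$ with $E|S_v|\le B_v$. This includes the stationary state of TTL caches that meet the average constraint. A *scheme* is a placement together with a search. We write $D_u$ for the delay of a request of $u$, and $E[D]=\sum_u\lambda_uE[D_u]$.

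A scheme has *width* $K$ if for every user $u$ and every $t\ge0$ there is a fixed set of routers $R_u(t)\ni u$ such that:

- $R_u(t)$ is covered by $K$ paths from $u$, each of length at most $t$;
- a request of $u$ is served by time $t$ only if some router of $R_u(t)$ holds the content.

A blind search, which sends $K$ walkers along routes independent of the content and of the state, has width $K$. It still has width $K$ if requests leave for the custodian after content-dependent timeouts, since we may take $R_u(t)=\{u,o\}$ for $t\ge d(u,o)$. Every search, including flooding and nearest-replica routing, has width $|V|$: take for $R_u(t)$ the ball of radius $t$.

A search whose routes are drawn independently of the content and the state, such as a random walk, is a mixture of such schemes. Our results apply to each outcome of the draw.

### 3.3 Tiers and Domains

A *tiered architecture with $K$ walkers* has tiers $0,\dots,M$, numbered from the users upward. Each tier is a family of disjoint sets of routers, called domains. Tiers are logical, so a router and its stored copies may serve in several tiers.

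A domain of tier $j$ has a gateway and $K$ closed walks from the gateway. These walks visit the whole domain within a time $T_j$. Each domain below the top has one parent in the next tier.

A request starts in the tier 0 domain of its user and follows that domain's walks. If it has not been served when the timer $T_j$ expires, it moves to the parent's gateway and repeats. No route or timer depends on the content, so the resulting scheme has width $K$.

The *prefix delay* $\bar D_u$ of a request for $c$ is the time the walkers would need to meet all of the contents $1,\dots,c$. It bounds the actual delay from above.

## 4. Analytical Model

Fix a scheme of width $K$. We build a tiered architecture from it.

For a nonnegative vector $a$, let $|a|$ be the sum of its entries. For $A\subseteq V$, let $B(A)=\sum_{v\in A}B_v$. We use two standard facts [21].

- **(I1)** A polytope defined by nonnegativity and by integer bounds on sums of variables over the members of two laminar families has integer vertices.
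- **(I2)** Consequently, a nonnegative matrix can be rounded to an integer one, without enlarging its support, so that every row sum and column sum is rounded up or down.

### 4.1 Overlap Between Sets of Caches

For $A\subseteq V$ put $S_A=\bigcup_{v\in A}S_v$, and define the following quantities.

| Symbol | Definition |
|---|---|
| $\mu(A)$ | miss probability, $\sum_c p_cP(c\notin S_A)$ |
| $\kappa(A)$ | least real $k\ge0$ with $F(k)\le2\mu(A)$ |
| $W(A)$ | capacity that is empty or holds duplicates, $B(A)-E\lvert S_A\rvert$ |

The function $\kappa$ is nondecreasing in $A$. So is $W$, because adding $v$ to $A$ raises $E|S_A|$ by at most $B_v$.

**Proposition 4.1.** *For every $A$ we have $W(A)+\kappa(A)\le B(A)$. For disjoint $A$ and $A'$,*
$$W(A\cup A')\ge W(A)+W(A')+\min\{\kappa(A),\kappa(A')\}.\tag{1}$$

*Proof:* For any two sets, let $x_c=P(c\in S_A\cap S_{A'})$ and $k=\sum_cx_c$. Since $0\le x_c\le1$ and the $p_c$ are sorted,
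$$1-\mu(A)-\mu(A')\le\sum_cp_cx_c\le1-F(k).$$
Thus $F(k)\le2\max\{\mu(A),\mu(A')\}$, and so $k\ge\min\{\kappa(A),\kappa(A')\}$. Taking $A'=A$ gives the first claim. For disjoint sets, inclusion–exclusion gives $W(A\cup A')=W(A)+W(A')+k$. $\square$

### 4.2 Gateways and Parents

Let $r_0$ be a quarter of the least distance between distinct routers, and let $r_j=4^jr_0$. Let $M$ be the first index for which $r_M$ is at least the diameter. Put $R_{u,j}=R_u(r_j)$ for $j<M$, and $R_{u,M}=\{u,o\}$. Then $R_{u,0}=\{u\}$, and
$$\mu(R_{u,j})\le P(D_u>r_j)\quad(j<M),\qquad\mu(R_{u,M})=0.\tag{2}$$

To select the gateways of tier $j$, scan the users in increasing order of $\mu(R_{u,j})$. Accept a user if it is farther than $3r_j$ from all those accepted earlier. Every user $u$ then has a *representative*, a gateway $g$ with $d(u,g)\le3r_j$ and $\mu(R_{g,j})\le\mu(R_{u,j})$. In tier 0 every user is a gateway.

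**Proposition 4.2.** *Parents can be assigned so that the gateways $u=g_0,g_1,\dots,g_M$ on the path of each user $u$ satisfy*
$$\mu(R_{g_j,j})\le\mu(R_{u,j}),\qquad d(u,g_j)\le6r_j,\qquad d(g_{j-1},g_j)\le\tfrac92r_j\quad(j\ge1).$$

*Proof:* Suppose the paths are defined up to tier $j$, and let $g$ be a gateway of that tier. Among the users whose paths reach $g$, let $u^*$ minimize $\mu(R_{u^*,j+1})$. The parent of $g$ is the representative $g'$ of $u^*$ in tier $j+1$. If no path reaches $g$, its parent is arbitrary.

The first inequality follows from the choice of $u^*$. Moreover, $d(g,g')\le6r_j+3r_{j+1}=\frac92r_{j+1}$. Hence $d(u,g')\le6r_j+\frac92r_{j+1}=6r_{j+1}$ for every user $u$ that reaches $g$. $\square$

### 4.3 Storage Requirements

A *block* is a pair $\ell=(g,j)$, where $g$ is a gateway of tier $j$. Write $R_\ell=R_{g,j}$. To account for storage we arrange the blocks in a forest, which is distinct from the parent relation above.

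**Proposition 4.3.** *The blocks can be arranged in a rooted forest with two properties.*

1. *The children of $(g,j)$ belong to lower tiers, and their gateways are within $\frac32r_j$ of $g$.*
2. *If neither of $\ell,\ell'$ is an ancestor of the other, then $R_\ell\cap R_{\ell'}=\emptyset$.*

*Proof:* The *territory* of a block is the union of the sets $R_\ell$ over its subtree. We add the tiers in increasing order and maintain two conditions: the territories of the current roots are disjoint, and the territory of $(g,j)$ lies within $2r_j$ of $g$. Both hold for tier 0.

When tier $j$ is added, every old territory has diameter at most $4r_{j-1}=r_j$. The sets $R_\ell$ of tier $j$ are more than $r_j$ apart. Each old root's territory therefore meets at most one of them. If it meets $R_\ell$, make that root a child of $\ell=(g,j)$.

The child's territory lies within $r_j+r_j$ of $g$, and its gateway lies within $r_j+2r_{j-1}=\frac32r_j$. The territories of the roots remain disjoint. Finally, two blocks as in property 2 lie in different trees just after the later one is added. $\square$

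Let $k_\ell$ be the maximum of $\kappa(R_{\ell'})$ over the subtree of $\ell$. The *main child* of $\ell$ is a child $\ell^-$ with the largest value of $k$. Set
$$n_\ell=k_\ell-k_{\ell^-},$$
where $k_{\ell^-}=0$ for a leaf. Block $\ell$ will store the contents with ranks in $(k_{\ell^-},k_\ell]$. The next proposition shows that the existing caches have room for this.

**Proposition 4.4.** *For every set $J$ of blocks, $\sum_{\ell\in J}n_\ell\le B(R_J)$, where $R_J=\bigcup_{\ell\in J}R_\ell$.*

*Proof:* We may discard the blocks with $n_\ell=0$. The remaining ones have $k_\ell=\kappa(R_\ell)$. Let $k_J=\max_{\ell\in J}k_\ell$, with $k_\emptyset=0$, so that $k_J\le\kappa(R_J)$. By the first part of Proposition 4.1, it suffices to prove
$$\sum_{\ell\in J}n_\ell\le W(R_J)+k_J.\tag{3}$$
We use induction on $|J|$, the empty case being trivial.

Suppose some $\ell\in J$ is an ancestor of all other members. Then $k_J=k_\ell$ and $n_\ell\le k_\ell-k_{J\setminus\{\ell\}}$. So (3) follows from the hypothesis for $J\setminus\{\ell\}$ and the monotonicity of $W$.

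Otherwise, choose a member with no proper ancestor in $J$. Let $J_1$ consist of the members in its subtree, and let $J_2=J\setminus J_1$. Both sets are nonempty, and $R_{J_1}\cap R_{J_2}=\emptyset$ by Proposition 4.3. The induction hypothesis and (1) give
$$\sum_{\ell\in J}n_\ell\le W(R_{J_1})+W(R_{J_2})+k_{J_1}+k_{J_2}\le W(R_J)+\max\{k_{J_1},k_{J_2}\}.\qquad\square$$

### 4.4 Delay of the Tiered Architecture

**Theorem 4.5 (Tiers suffice).** *In a metric network with common popularity, consider a scheme of width $K$ with delays $D_u$. There is a tiered architecture with $K$ walkers for which the following hold.*

*(a) Some random placement, with $|S_v|\le B_v$ in every realization, satisfies*
$$P(\bar D_u>60t)\le2P(D_u>t)\qquad\text{for all users }u\text{ and all }t\ge0.$$

*(b) Some deterministic placement with $|S_v|\le B_v$ satisfies $E[\bar D]\le120\,E[D]$.*

*Given the sets $R_{u,j}$, their covering paths and their miss probabilities, the architecture and the placement in (b) can be computed in polynomial time.*

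*Proof:* **Domains.** The *chain* of $\ell$ consists of $\ell$, its main child, the main child of that block, and so on. The domain of $\ell$ is the union of the sets $R_{\ell'}$ along its chain. Domains of one tier are disjoint by Proposition 4.3. Their parents are given by Proposition 4.2.

To tour the domain of $\ell=(g,j)$, each walker follows one of the $K$ paths covering $R_\ell$ and returns to $g$. This takes at most $2r_j$. The walkers then go to the gateway of the main child, tour its domain and return. The timers $T_0=0$ and $T_j=\frac{20}3r_j$ suffice, because $2r_j+3r_j+T_{j-1}\le T_j$.

Since $(\frac92+\frac{20}3)\cdot\frac43<15$, a request completes tier $j$ by time $s_j$, where $s_0=0$ and $s_j=15r_j$ for $j\ge1$.

**Placement.** By Proposition 4.4 and the max-flow min-cut theorem, there are vectors $a_\ell\ge0$ supported on $R_\ell$ with $|a_\ell|=n_\ell$ and $\sum_\ell a_\ell(v)\le B_v$. The numbers $n_{\ell'}$ sum to $k_\ell$ along the chain of $\ell$. Hence $a$ lies in the polytope of nonnegative $\hat a$, with $\hat a_\ell$ supported on $R_\ell$, that satisfy
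$$\sum_\ell\hat a_\ell(v)\le B_v,\qquad\lfloor k_\ell\rfloor\le\hat k_\ell\le\lceil k_\ell\rceil,\qquad\text{where }\hat k_\ell=\sum_{\ell'\in\mathrm{chain}(\ell)}|\hat a_{\ell'}|.$$
Any two chains are nested or disjoint, so (I1) applies. Thus $a$ is the mean of a random integer point $\hat a$ of the polytope.

Let block $\ell$ store the contents $\hat k_{\ell^-}+1,\dots,\hat k_\ell$, using $\hat a_\ell(v)$ slots at $v$. The domain of $\ell$ then holds the contents $1,\dots,\hat k_\ell$. Because $F$ is affine between consecutive integers, $F(\hat k_\ell)$ is affine on the polytope, and $E[F(\hat k_\ell)]=F(k_\ell)$.

**Delay.** Let $\ell_j$ be the block of tier $j$ on the path of $u$. Proposition 4.2 gives
$$P(\bar D_u>s_j)\le F(k_{\ell_j})\le2\mu(R_{\ell_j})\le2\mu(R_{u,j}).\tag{4}$$
If $t\le r_{M-1}$, take the least $j$ with $r_j\ge t$. Otherwise take $j=M$. In both cases $s_j\le60t$, and (a) follows from (2) and (4).

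Every integer point of the polytope has $\hat k_{\ell_M}=C$, so its placement satisfies
$$E[\bar D_u]\le\sum_{j<M}(s_{j+1}-s_j)F(\hat k_{\ell_j}).$$
With $r_{-1}=0$ we have $s_{j+1}-s_j=60(r_j-r_{j-1})$. At the point $a$, the right side is therefore at most
$$120\sum_{j<M}(r_j-r_{j-1})P(D_u>r_j)\le120\,E[D_u].$$
The $\lambda$-weighted sum of these right sides is affine on the polytope. A vertex that minimizes it proves (b), and is found by linear programming. $\square$

### 4.5 Random Walks Seeded by the Name

For nearest-replica routing, Theorem 4.5 uses $|V|$ walkers. One walker is enough if its random choices are made by hashing the content name. We assume *ideal hashing*: distinct triples of seed, name and step number give independent uniform values.

**Theorem 4.6.** *In a metric network with common popularity, consider any scheme with delays $D_u$, and let $0<\epsilon\le1$. Under ideal hashing, there is a tiered scheme with one name-seeded walker and a random placement, storing at most $\lceil(1+\epsilon)B_v\rceil$ contents at each $v$, whose delays satisfy*
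$$P(D'_u>720t/\epsilon)\le2P(D_u>t)\qquad\text{for all }u\text{ and }t\ge0.$$
*Its routing state consists of $O(|V|M)$ numbers in total, none specific to a content.*

*Proof:* Apply Theorem 4.5 with $K=|V|$ and fix a realization of $\hat a$. Round $(1+\epsilon)\hat a$ by (I2). A block $\ell=(g,j)$ with $n$ contents now has $m\ge\lfloor(1+\epsilon)n\rfloor$ slots in $R_\ell$. Let $q=\lceil11/\epsilon\rceil$.

If $n<2/\epsilon$, the walker visits all the routers that hold the block's contents. There are fewer than $q$ of them.

Otherwise $m\ge(1+\epsilon/2)n$, and the walker visits $q$ slots obtained by hashing the name. We need to match each content of the block to one of its $q$ slots. By Hall's theorem, this fails only if, for some $2\le s\le n$, there are $s$ contents whose choices all lie in a set of $s$ slots. That event has probability at most
$$\sum_{s=2}^n\binom ms^2\Big(\frac sm\Big)^{qs}\le\sum_{s\ge2}\Big(e^2(1+\epsilon/2)^{-(q-2)}\Big)^s\le\sum_{s\ge2}e^{-s}<\frac14.$$
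Here we used $\ln(1+\epsilon/2)\ge0.4\epsilon$ and $q-2\ge9/\epsilon$. Each block tries seeds until a matching exists, and stores its contents accordingly.

Searching a block now takes at most $2qr_j$ instead of $2r_j$. All times in Theorem 4.5 grow by a factor of at most $q\le12/\epsilon$. Each block records a seed, its slot counts, its main child and its parent. The sets $R_\ell$ of a tier are disjoint, so each tier needs $O(|V|)$ numbers. $\square$

The walk on each block is the stateless kind of random walk on a logical clique considered in [1], with routers weighted by their slots. Seeding it by the name lets the placement anticipate its steps.

## 5. Joint Optimization of Search and Placement

Theorem 4.5 starts from a given scheme. We now compute a good one. Let $\mathrm{OPT}_K$ be the infimum of $E[D]$ over schemes of width $K$ with capacities $B_v$. Inputs are rational, and the popularities are listed explicitly.

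**Theorem 5.1.** *Fix $0<\epsilon\le1$. Given $K$ and a metric network with common popularity, one can compute in polynomial time a tiered architecture with $K$ walkers and a deterministic placement such that*
$$|S_v|\le\lceil(1+\epsilon)B_v\rceil\quad\text{for all }v,\qquad E[\bar D]\le O(\epsilon^{-13})\,\mathrm{OPT}_K.$$
*The implied constant is absolute. The degree of the polynomial depends on $\epsilon$.*

The proof occupies Sections 5.1–5.4. Throughout, $\eta$ is $\epsilon$ divided by a sufficiently large absolute constant.

### 5.1 Popularity Classes

Set $c_0=0$. While $c_{i-1}<C$, define
$$\phi_i=F(c_{i-1}),\qquad c_i^*=\min\{c\in\mathbb N:F(c)\le\phi_i/2\},\qquad c_i=\max\{c_i^*,\lceil(1+\eta)c_{i-1}\rceil\}.$$
Class $i$ consists of the $N_i=c_i-c_{i-1}$ ranks in $(c_{i-1},c_i]$. Ranks beyond $C$ are dummies. Since $c_{i-1}+1\le c_i^*\le C$,
$$\frac{c_i}{1+\eta}\le c_i^*,\qquad N_i\ge\frac{\eta c_i}{1+\eta}.\tag{5}$$

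Every nonnegative nondecreasing function $t$ on $\{1,\dots,C\}$ satisfies
$$\sum_i\phi_i\,t(c_i^*)\le4\sum_cp_c\,t(c).\tag{6}$$
It suffices to check this for $t(c)=\mathbf 1\{c\ge b\}$. If the left side is nonzero, let $i$ be the first index with $c_i^*\ge b$. The left side is at most $2\phi_i$, because $\phi_{i+1}\le\phi_i/2$. The right side is $4F(b-1)\ge4F(c_i^*-1)>2\phi_i$.

### 5.2 A Linear Relaxation

The variable $x_i(v)\ge0$ is the storage given to class $i$ at $v$. Each pair $(u,i)$ also has its own nonnegative variables, whose subscripts we omit:

- $y(v)$, the amount of the class collected at $v$;
- $z(v)\le1$, the extent to which $v$ is visited;
- $f(v,w)$, the use of the hop from $v$ to $w$;
- $\rho$, the time taken.

We minimize $\sum_{u,i}\lambda_u\phi_i\rho_{u,i}$ subject to $\sum_ix_i(v)\le B_v$ and, for each $(u,i)$,
$$\begin{aligned}
&y(v)\le x_i(v),\qquad y(v)\le B_vz(v),\qquad |y|=N_i/(1+\eta),\\
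&f(\text{into }v)\ge f(\text{out of }v)\quad\text{for }v\ne u,\\
&f(\text{into }A)\ge z(v)\quad\text{for }v\in A\subseteq V\setminus\{u\},\\
&\sum_{v,w}d(v,w)f(v,w)\le K\rho,\qquad\sum_vd(u,v)y(v)\le\rho N_i/(1+\eta).
\end{aligned}$$
The cut constraints can be separated by minimum cuts, so the program is solvable in polynomial time.

**Proposition 5.2.** *The optimal value is at most $480\,\mathrm{OPT}_K$.*

*Proof:* Apply Theorem 4.5(b) to any scheme of width $K$. Let $t_u(c)$ be the resulting prefix delay of user $u$ for content $c$. Let $\omega_{c,i}$ be the length of
$$(c-1,c]\cap\Big(\frac{c_{i-1}}{1+\eta},\frac{c_i}{1+\eta}\Big].$$
Then $\sum_i\omega_{c,i}\le1$ and $\sum_c\omega_{c,i}=N_i/(1+\eta)$. By (5), $\omega_{c,i}=0$ for $c>c_i^*$.

Put $x_i(v)=\sum_{c\in S_v}\omega_{c,i}$. For the pair $(u,i)$, put $\rho=t_u(c_i^*)$. Let $f$ count the hops completed by the walkers up to time $\rho$, and let $z$ indicate the routers visited. Assign each $c\le c_i^*$ to one visited router that holds it, and add $\omega_{c,i}$ to $y$ at that router.

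All constraints hold. By (6), the objective is at most $4E[\bar D]\le480E[D]$. $\square$

### 5.3 Search Given the Fractional Solution

Take an optimal solution and let $\sigma_{u,i}=\rho_{u,i}/\eta$. By Markov's inequality, the closed ball of radius $\sigma_{u,i}$ around $u$ contains at least a fraction $1-\eta$ of $y_{u,i}$.

For each class $i$, scan the users in increasing order of $\sigma_{u,i}$. Accept a user if its ball is disjoint from those accepted earlier. An accepted pair $\ell=(g,i)$ is a *library*, which will hold one copy of class $i$. Every user $u$ has a library $(g,i)$ with
$$\sigma_{g,i}\le\sigma_{u,i},\qquad d(u,g)\le2\sigma_{u,i}.\tag{7}$$

Let $y_\ell$ be $y_{g,i}$ restricted to its ball and scaled down to the total
$$\nu_i=N_i\,\frac{1-\eta}{1+\eta}.$$
Libraries of one class have disjoint supports. Hence $\sum_\ell y_\ell\le\sum_ix_i\le B$ coordinatewise.

We use the following theorem of Bang-Jensen, Frank and Jackson [17], in the polynomial-time weighted form of Post and Swamy [15].

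> Let $f$ be nonnegative rational arc weights such that at least as much weight enters as leaves each vertex other than $g$. One can compute in polynomial time a distribution on out-trees rooted at $g$ with two properties. Each arc appears with probability at most its weight. Each vertex $v$ appears with probability at least the smaller of 1 and the minimum weight of a directed $g$–$v$ cut.

A *round* of the library $(g,i)$ is a set of $K$ closed walks from $g$, each of length at most $3\sigma_{g,i}$.

**Proposition 5.3.** *Fix $\zeta\in(0,1)$ and let $Q=\lceil4/\zeta\rceil$. For each library $\ell$ of class $i$, one can compute in polynomial time the distribution of a random vector $a_\ell\ge0$ whose support is always covered by $Q$ rounds, and for which*
$$E[a_\ell]=y_\ell,\qquad\operatorname{Var}a_\ell(v)\le\zeta B_vy_\ell(v),\qquad\operatorname{Var}|a_\ell|\le\zeta\nu_i^2.\tag{8}$$

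*Proof:* Write $\sigma=\sigma_{g,i}$. If $\sigma=0$, then $y_\ell$ is supported at $g$ and we take $a_\ell=y_\ell$.

Otherwise the quoted theorem gives a random tree $\mathcal T$ of mean length at most $K\sigma$ with $P(v\in\mathcal T)\ge z(v)$. Give each $v\in\mathcal T$ the load $y_\ell(v)/P(v\in\mathcal T)$. This is at most $B_v$, and the mean load vector is $y_\ell$.

Traverse the doubled tree, and group the loaded routers by first arrival time into intervals of length $\sigma$. Loaded routers are within $\sigma$ of $g$, so each group lies on a closed walk from $g$ of length at most $3\sigma$. Every $K$ consecutive intervals form a round. A tree of length $L_{\mathcal T}$ needs at most $2L_{\mathcal T}/(K\sigma)+1$ rounds, and this number has mean at most 3.

Split the load vector of each round into the fewest equal parts of total at most $\nu_i$. The mean total load is $\nu_i$, so the mean number of parts is at most 4. Select each part with a quarter of the probability of its tree, and select the zero vector with the remaining probability.

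The resulting vector $\alpha$ is supported on one round and satisfies
$$0\le\alpha\le B,\qquad|\alpha|\le\nu_i,\qquad E[\alpha]=y_\ell/4.$$
Thus $E[\alpha(v)^2]\le B_vy_\ell(v)/4$ and $E[|\alpha|^2]\le\nu_i^2/4$. Taking for $a_\ell$ the sum of $Q$ independent copies of $4\alpha/Q$ gives (8). $\square$

### 5.4 Placement Given the Candidate Routes

Independent draws of the vectors $a_\ell$ could overload some caches. A library also cannot simply drop contents, since the next copy may be arbitrarily far away. The next proposition, proved in Appendix A, chooses outcomes that work for all libraries and caches at once.

**Proposition 5.4.** *Let $0<\theta\le1/4$ and $\zeta=\theta^4/14$. Suppose libraries are arranged in levels with sizes $\nu_i>0$ satisfying $\nu_{i+1}\ge(8/\zeta)\nu_i$. Suppose the vectors $y_\ell\ge0$ of level $i$ have total $\nu_i$ and disjoint supports, and that $\sum_\ell y_\ell\le B$. Let $a_\ell\ge0$ be random vectors with explicitly listed outcomes that satisfy (8). Then one can find in polynomial time vectors $b_\ell\ge0$, each bounded by an outcome of $a_\ell$, such that*
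$$|b_\ell|\ge(1-3\theta)|y_\ell|,\qquad\sum_\ell b_\ell\le\sum_\ell y_\ell+\theta B.$$

*Proof of Theorem 5.1:* Let $L=\lceil\eta^{-2}\rceil$, $\theta=\eta/L$ and $\zeta=\theta^4/14$, so that $Q=O(\eta^{-12})$. By (5) and the growth of the $c_i$,
$$\nu_{i+L}/\nu_i\ge\eta(1+\eta)^{L-1}\ge8/\zeta.$$
The last inequality holds for small $\eta$, because its left side grows exponentially in $1/\eta$ and its right side polynomially.

Apply Proposition 5.4 separately to the classes in each residue modulo $L$. This gives $|b_\ell|\ge(1-\eta)\nu_i$ and $\sum_\ell b_\ell\le(1+\eta)B$. Rescale each $b_\ell$ to total $N_i$. The combined load is then at most
$$\Big(\frac{1+\eta}{1-\eta}\Big)^2B\le(1+\epsilon)B.$$
By (I2), each library receives exactly $N_i$ slots on its $Q$ rounds, and router $v$ supplies at most $\lceil(1+\epsilon)B_v\rceil$ slots. Store class $i$ in the slots of each of its libraries.

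For $i=1,2,\dots$ in turn, the walkers of $u$ go to the library given by (7), perform its rounds and return. Stage $i$ takes at most $(3Q+4)\sigma_{u,i}$, and a request reaches it with probability at most $\phi_i$. The mean delay is therefore at most
$$\frac{3Q+4}\eta\sum_{u,i}\lambda_u\phi_i\rho_{u,i}=O(\eta^{-13})\,\mathrm{OPT}_K.$$
This scheme is blind and has width $K$. Theorem 4.5(b), applied with the enlarged caches, makes it tiered at a further factor of 120. $\square$

### 5.5 Special Case: Slowly Decaying Popularity

Let $B_{\rm tot}=\sum_{v\ne o}B_v$.

**Corollary 5.5.** *In a metric network with common popularity, suppose $F(k)\le\beta F(2k)$ for all real $0\le k\le B_{\rm tot}$. Then one can compute in polynomial time a tiered scheme with $K$ walkers, $|S_v|\le B_v$ for all $v$, and mean delay $O(\beta)\,\mathrm{OPT}_K$. If $p_c\propto c^{-\gamma}$ with $\gamma\ge0$ and $B_{\rm tot}\le C/4$, one may take $\beta=1+4^\gamma/2$.*

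*Proof:* Apply Theorem 5.1 with $\epsilon=1$. Then toss one fair coin and modify every cache except the custodian.

- On heads, replace each content $2c-1$ by $c$ and discard the even contents.
- On tails, replace each content $2c$ by $c$ and discard the odd contents.

The mean occupancy of $v$ is now at most $B_v$.

Suppose that before this change the walkers had met the contents $1,\dots,k$ by time $t$. If they had visited the custodian, there is still no miss. Otherwise $k\le2B_{\rm tot}$, and the new miss probability is at most
$$\tfrac12F(\lceil k/2\rceil)+\tfrac12F(\lfloor k/2\rfloor)=F(k/2)\le\beta F(k).$$
Integrating over $t$ bounds the new mean delay by $\beta E[\bar D]$. Theorem 4.5(b) then restores hard capacities.

For the Zipf law and $0<k\le C/4$, we have $F(k)-F(2k)\le k\,p_{\lfloor k\rfloor+1}$ and $F(2k)\ge2k\,p_{\lceil4k\rceil}$. The ratio of these two popularities is at most $4^\gamma$. $\square$

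## 6. Discussion

### 6.1 The Role of Tiers

A tree embedding must preserve all distances, which is why it loses a logarithmic factor. The hierarchy of Theorem 4.5 only has to preserve how quickly each user's miss probability falls, and it is chosen with knowledge of the scheme.

Common popularity makes this possible without extra storage. Two disjoint groups of caches that each serve most requests must hold many of the same contents. That duplication pays for giving both groups the most popular ones.

### 6.2 Threats to Validity

**Internal validity.** The constants are large, and we have not optimized them. The algorithm of Theorem 5.1 establishes approximability and is not proposed as a practical procedure. For general popularity laws it needs the stated extra storage, and we do not know whether a constant factor is achievable in polynomial time without it. Theorem 4.5 shows that the tiered form itself does not require that storage.

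**External validity.** If each user's popularities lie within a factor $\beta$ of a common law, the probability and mean bounds hold with a further factor $\beta^2$. We make no claim for unrelated popularities, asymmetric delays or unequal content sizes. Delays do not depend on load in our model, and gateways may concentrate traffic. Our placements are computed from known popularities, and we do not show that the reinforced counters of [1] converge to them.

## 7. Conclusion

For metric networks with common popularity, tiers and timers lose only a constant factor against any blind scheme with the same caches and number of walkers. With caches enlarged to $\lceil(1+\epsilon)B\rceil$, a design within a constant of the joint optimum can be computed in polynomial time. With that enlargement and ideal hashing, complete content routing tables also improve on a name-seeded random walk by only a constant factor. Removing the extra storage from the algorithm and treating user-dependent popularity remain open.

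## Appendix A. Proof of Proposition 5.4

We need a form of the Beck–Fiala theorem [19], and include its proof.

**Lemma A.1.** *Given finitely many random vectors with explicitly listed outcomes, each outcome of $\ell_1$ norm at most 1, one can choose in polynomial time an outcome of each so that every coordinate of the sum is within 2 of its mean.*

*Proof:* Treat the probabilities as variables, and call a variable *floating* if it lies in $(0,1)$. Call a coordinate *active* if the absolute values of its entries in floating outcomes sum to more than 2.

With $m>0$ floating variables, fewer than $m/2$ coordinates are active, and at most $m/2$ of the random vectors have a floating outcome. Some nonzero change of the floating variables therefore preserves all active coordinates of the mean and each vector's total probability. Move in that direction until a variable reaches 0 or 1, and repeat. Once a coordinate is inactive, it changes by at most 2 in total. $\square$

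*Proof of Proposition 5.4:* Routers with $B_v=0$ carry no load and are ignored. We process the levels in increasing order. We maintain numbers $\xi(v)\in[0,\theta]$, initially zero, such that
$$\sum_{\ell\text{ processed}}\big(b_\ell(v)-y_\ell(v)\big)\le\xi(v)B_v.\tag{9}$$
We also show by induction that, when level $i$ is reached, each of its libraries satisfies
$$\Phi_\ell:=\sum_vy_\ell(v)\xi(v)^2\le3\zeta\nu_i.\tag{10}$$

**Effect of one outcome.** Fix a library of the current level $i$, and write $y=y_\ell$, $a=a_\ell$ and $\nu=\nu_i$. At each router define
$$\Delta=\frac{(1-\theta)a-y}{B},\qquad w=B(\xi+\Delta-\theta)^+,$$
$$b=(1-\theta)a-w,\qquad\xi'=\min\{\theta,(\xi+\Delta)^+\}.$$
Here $w$ is the load that the router refuses. Since $\xi\le\theta$, we have $0\le w\le(1-\theta)a$, and so $0\le b\le a$. Also
$$\xi B+b-y=B\min\{\xi+\Delta,\theta\}\le\xi'B,$$
so replacing $\xi$ by $\xi'$ preserves (9). Nothing changes outside the support of $y$. Libraries of one level therefore do not interact.

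**Most outcomes are good.** At a router with $\xi>\theta/2$, we have $E[w]\le y\le4y\xi^2/\theta^2$. At any other router, put $X=(a-y)/B\ge\Delta$. Then
$$w\le B(X-\theta/2)^+\le BX^2/(2\theta),$$
and (8) gives $E[w]\le\zeta y/(2\theta)$. Summing over routers and using (10) yields $E|w|\le13\zeta\nu/\theta^2$.

Call an outcome *good* if $|w|\le\theta\nu$ and $(1-\theta)\nu\le|a|\le(1+\theta)\nu$. By the inequalities of Markov and Chebyshev, an outcome fails to be good with probability at most
$$13\zeta/\theta^3+\zeta/\theta^2\le\theta.$$
Every good outcome has $|b|\ge\big((1-\theta)^2-\theta\big)\nu\ge(1-3\theta)\nu$.

From now on, condition on the outcome being good. The conditional mean of $a$ is at most $y/(1-\theta)$, so $E[\Delta]\le0$. By (8), the conditional variance of $\Delta$ is at most $\zeta y/B$. Since $\xi'\le|\xi+\Delta-E[\Delta]|$,
$$E\big[\xi'(v)^2-\xi(v)^2\big]\le\zeta y(v)/B_v.\tag{11}$$
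Furthermore $|\xi'-\xi|\le|\Delta|$, so every good outcome satisfies
$$\sum_vB_v\big|\xi'(v)^2-\xi(v)^2\big|\le2\theta(|a|+\nu)\le2\nu.\tag{12}$$

**Choosing the outcomes.** Associate with each good outcome a vector that has one coordinate for each library of a later level. For a library $\ell'$ of level $i+s$, this coordinate is
$$\frac{2^s}{\zeta\nu_{i+s}}\sum_vy_{\ell'}(v)\big(\xi'(v)^2-\xi(v)^2\big).$$
The vectors $y_{\ell'}$ of any one level sum to at most $B$. By (12) and the growth of the sizes, the associated vector has $\ell_1$ norm at most
$$\frac2\zeta\sum_{s\ge1}(\zeta/4)^s\le1.$$

Apply Lemma A.1 to the libraries of level $i$. By (11), the chosen outcomes increase $\Phi_{\ell'}$ by at most
$$\zeta\sum_v\frac{y_{\ell'}(v)}{B_v}\sum_{\ell\text{ of level }i}y_\ell(v)\;+\;2^{1-s}\zeta\nu_{i+s}.$$
Now fix $\ell'$ of level $i'$ and sum this bound over $i<i'$. The first terms total at most $\zeta\nu_{i'}$, because $\sum_\ell y_\ell\le B$. The second terms total at most $2\zeta\nu_{i'}$. This proves (10) for level $i'$ and completes the induction.

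All chosen outcomes are good, which gives the required lower bound on $|b_\ell|$. The bound on the loads follows from (9) and $\xi\le\theta$. $\square$
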